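# On the Inapproximability of the Capacity of the Cognitive Interference Channel with a Common Cognitive Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of the discrete memoryless cognitive interference channel with a common cognitive message is known only in special regimes, while time division always attains it to within a factor of two. This paper shows that no algorithm can bring that factor arbitrarily close to one. There is an absolute constant $\delta>0$ such that no algorithm, given the transition probabilities, approximates the symmetric capacity to within a factor $1+\delta$, or to within $(\delta/15)\log|\mathcal X_1||\mathcal X_2|$ bits. This holds already when the primary output is a deterministic function of the inputs and the cognitive output is obtained from it by erasures. The same conclusion follows for the classical cognitive interference channel in strong interference and for the physically degraded interference channel. The proof is a reduction from a recent undecidability theorem for approximate representations of groups. The alphabets are finite but unbounded, the constant $\delta$ is small and is not evaluated, and the scalar Gaussian channel is not covered.

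## 1. Introduction

In the cognitive interference channel (CIFC) [1], two transmitter-receiver pairs share a channel and one of the transmitters knows both messages. Its capacity has been found one regime at a time. Single-letter expressions are available under very weak interference [2], under very strong interference [3], and in the "better cognitive decoding" regime [4]. Capacity is also known when the cognitive output is deterministic [4], and when the cognitive receiver must decode both messages [5].

The strong interference regime has resisted these methods. In that regime the primary receiver can decode the cognitive message at no cost. Rini and Huppert [6] made this a requirement, and so defined the CIFC with a common cognitive message (CIFC-CCM). They gave inner and outer bounds, found the capacity when the cognitive output is deterministic, and approximated the Gaussian capacity to within one bit and a factor of two.

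The CIFC-CCM lies next to two solved problems. If the cognitive receiver, instead of the primary one, decodes both messages, we obtain the model of [5]. If both transmitters know both messages, we obtain the broadcast channel with degraded message sets [7]. One may therefore hope for a capacity formula, or at least for a sequence of computable inner and outer bounds whose ratio tends to one.

Negative results exist for other models. Network coding is undecidable [8]. Wydaeghe [9] constructs a Gaussian relay network with a noncomputable capacity, and shows that the unavoidable approximation error grows linearly with the number of nodes. Section 1 of [9] also reports two results on two-user channels. One, due to Peng, rules out a uniform one-bit approximation of the sum capacity of one-sided interference channels. The other gives a deterministic interference channel with a noncomputable sum capacity.

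Statements about exact values or additive errors leave room for arbitrarily good *relative* approximations. Indeed, using many copies of a channel in parallel magnifies an additive gap and leaves every ratio unchanged. We know of no earlier result that rules out a fixed approximation factor for a channel with two transmitters and two receivers.

### Contributions

We show that the symmetric capacity of the discrete memoryless CIFC-CCM cannot be approximated to within an absolute factor $1+\delta$ (Th. 6 and Cor. 7). It follows that every inner or outer bound that can be evaluated algorithmically is loose by this factor on some channel. The smallest additive error that an algorithm can guarantee has order $\log|\mathcal X_1||\mathcal X_2|$, the same order as the error of the estimate zero.

The channels used are physically degraded and have a deterministic primary output. Their only noise consists of erasures at the cognitive receiver, and without that noise the capacity is given by [6]. Our inner bound does not use cognition and our outer bound does not use the common message. The result therefore covers the classical CIFC and the interference channel as well.

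The argument has three parts. A question about groups is first packed into a fixed number of conditions on a single permutation. These conditions are then expressed by a fixed number of entropies. Finally, we build a channel that charges the sum of these entropies to the cognitive rate, even when the cognitive encoder pre-codes against the interference. Each part loses only an absolute constant.

The source of undecidability is [12, Cor. 21], a recent result in the line of work of [10], [11]. Degree reduction by expanders is borrowed from PCP theory [13], and a constant gap with bounded degree is also used in [9]. Conditionally independent copies are a standard tool since [14]. The entropy argument relies on the polynomial Freiman–Ruzsa theorem [15] and on the comparison of slice rank with analytic rank [17]–[19]. One of its steps is a variant of Kneser's theorem for codes [20].

### Paper Organization

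Sec. 2 introduces the model and the family of channels. Sec. 3 derives the outer bound and Sec. 4 the inner bound. Sec. 5 contains the inapproximability results, and Sec. 6 concludes the paper. Two lemmas are proved in the appendices.

## 2. Channel Model

Logarithms are binary and $[n]=\{1,\dots,n\}$. Binary vectors are multiplied entrywise, and $(x\circ\rho)(p)=x(\rho p)$. All constants in $O(\cdot)$ are absolute.

A channel $P_{Y_1,Y_2|X_1,X_2}$ is memoryless, with finite alphabets and rational transition probabilities. The messages $W_1,W_2$ are independent and uniform. In the CIFC-CCM the encoders send $X_1^N(W_1,W_2)$ and $X_2^N(W_2)$. Receiver 1 decodes $W_1$, receiver 2 decodes both messages, and the average error probability must vanish.

The *symmetric capacity* $C$ is the largest $R$ such that $(R,R)$ is in the capacity region. Let $C^-$ be the symmetric capacity when encoder 1 does not know $W_2$. Let $C^+$ be the symmetric capacity of the classical CIFC, in which receiver 2 decodes only $W_2$. Then
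$$C^-\le C\le C^+ .$$
The symmetric capacity of the ordinary interference channel also lies in $[C^-,C^+]$.

We call a channel *erasure-degraded* if $Y_2$ is a binary string determined by $(X_1,X_2)$, and $Y_1$ is obtained by erasing some of its bits according to a random pattern independent of the inputs. Such a channel satisfies the strong interference condition $I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2)$.

### 2.1 Wirings

A *wiring* consists of a finite set $V$, permutations $\rho_1,\dots,\rho_h,\tau$ of $V$, and functions $\chi:V\to\{0,1\}$ and $\lambda:V\to\{0,1,\dots,5\}$. We extend all of these to $[n]\times V$ through the second coordinate.

The *defect* of a permutation $\pi$ of $[n]\times V$ is the fraction of points $p$ at which at least one of the following conditions fails:

- (T1) $\pi\rho_jp=\rho_j\pi p$ for all $j$;
- (T2) $\chi(\pi p)=\chi(p)$;
- (T3) $(\tau\pi)^{\lambda(p)}p=p$, if $\lambda(p)\ge1$;
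- (T4) $\pi p\ne p$, if $\lambda(p)=0$.

A wiring is *perfect* if, for some $n$, there is a permutation of defect zero that preserves the second coordinate. It is *$\beta$-unsatisfiable* if, for every $n$, every permutation has defect at least $\beta$.

**Lemma 1 (Undecidability of Wirings).** *There are absolute constants $h$ and $\beta_0>0$ such that no algorithm distinguishes perfect wirings from $\beta_0$-unsatisfiable ones.*

The proof is given in Appendix A. We fix this $h$.

### 2.2 Configurations and Checks

A *configuration* on $[n]\times V$ consists of twelve binary vectors indexed by this set,
$$x,\ y,\ z,\qquad x',\ y',\ z',\qquad x_{-1},\ x_1,\dots,x_5,$$
and two colorings $\kappa,\kappa':[n]\times V\to\{1,2,3\}$. They must satisfy
$$x_{\lambda(p)}(p)=x(p)\ \text{ if }\lambda(p)\ge1,\qquad \kappa(p)\ne\kappa'(p)\ \text{ if }\lambda(p)=0. \tag{1}$$
We call $x,y,z$ the *sources*, and we put $x_0=x$.

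A *check* is a pair of vectors computed from the configuration. The checks of type A are
$$(x,x'),\quad (y,y'),\quad (z,z'),\quad (x,x_{-1}),\quad (x\circ\tau^j,\,x_j)\ \ (1\le j\le5).$$
The checks of type B are the pairs $(b+z,\ b'+z')$, where $(b,b')$ runs over
$$
\begin{gathered}
(x,x'),\quad (y,y'),\quad (xy,\,x'y'),\quad (x\circ\rho_j,\ x'\circ\rho_j)\ \ (1\le j\le h),\\
(\chi x,\ \chi x'),\quad (1_{\kappa=a}\,x,\ 1_{\kappa'=a}\,x')\ \ (1\le a\le3),\\
(x_{-1},\,x),\quad (x_j\circ\tau,\ x_{j+1})\ \ (0\le j\le4).
\end{gathered}\tag{2}
$$
We list the type A checks containing $x_{-1},x_1,x_2,x_3,x_4$ twice. The resulting list is denoted by $\Phi_c=(\varphi_c,\varphi'_c)$, $c\in[m]$. Its length $m=h+27$ does not depend on the wiring.

### 2.3 The Channel of a Wiring

Let $t$ be a large integer. It will be fixed in Cor. 4, independently of the wiring. Put
$$B_c=t^c,\qquad B=\sum_{c=1}^m B_c,\qquad \ell=3B+2m,$$
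$$R_0=B+t\ell-m,\qquad d=\lceil R_0/3\rceil,\qquad R=R_0|V|.$$
Thus $d=\Theta(t^{m+1})$.

For each $c$, fix a map $g_c:\mathbb F_2^{B_c}\times\mathbb F_2^{B_c}\to\mathbb F_2^d$ with the following property:

> (G) Every subspace of codimension at least $4B_c$ contains the values of $g_c$ at no more than $2d$ arguments.

Such a map exists. By a union bound over subspaces and sets of $2d+1$ arguments, a random map fails with probability at most
$$2^{4B_cd}\,2^{2B_c(2d+1)}\,2^{-4B_c(2d+1)}<1 .$$

**Inputs.** The primary input $X_2$ is a configuration on $[d]\times V$ whose colorings depend only on the second coordinate. For each $v\in V$, the cognitive input $X_1$ contains the *seeds*
$$U_{c,v}=(U^-_{c,v},F_{c,v},U^+_{c,v})\in(\mathbb F_2^{B_c})^3,\qquad c\in[m],$$
and the words $Z_{v,1},\dots,Z_{v,t}\in\mathbb F_2^\ell$.

**Outputs.** For each $c$ and $v$, the channel computes two bits,
$$A_{c,v}=\Big(\big\langle g_c(U^-_{c,v},F_{c,v}),\,\varphi_c(\cdot,v)\big\rangle,\ \big\langle g_c(F_{c,v},U^+_{c,v}),\,\varphi'_c(\cdot,v)\big\rangle\Big). \tag{3}$$
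The string $(U_{c,v},A_{c,v})_{c\in[m]}$ has $\ell$ bits. The channel forms one more word,
$$Z_{v,0}=(U_{c,v},A_{c,v})_{c\in[m]}+Z_{v,1}+\dots+Z_{v,t}.$$
Omitted indices denote whole arrays. With $G=(x,y,z)$, the primary output is
$$Y_2=(G,F,Z).$$
To obtain $Y_1$, the channel erases $G$. It also erases, independently for each $v$, one uniformly chosen word among $Z_{v,0},\dots,Z_{v,t}$. We write $E$ for the erasure pattern.

The channel is erasure-degraded and can be computed from the wiring. The array $Z$ determines $(U,A)$. For large $t$,
$$\log|\mathcal X_1||\mathcal X_2|\le(3B+t\ell+12d+4)|V|\le 7R. \tag{4}$$

## 3. Outer Bounds

A primary codeword of length $N$ is a configuration on $[Nd]\times V$. Our first bound says that a good code makes its sources nearly uniform while keeping the total entropy of its checks small.

**Theorem 2 (An Entropy Outer Bound).** *Consider a sequence of codes for the classical CIFC on the channel of a wiring, with vanishing error probability and both rates at least $R-|V|/t$. Put $\nu=Nd|V|$. For all large $N$, the primary codeword satisfies*
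$$H(x,y,z)\ge(3-\varepsilon)\nu,\qquad H(\kappa,\kappa')\le\varepsilon\nu,\qquad \sum_{c=1}^mH(\Phi_c)\le(m+\varepsilon)\nu, \tag{5}$$
*where $\varepsilon=O(\log t/t)$.*

*Proof.* We drop the superscript $N$. A *site* is a pair $(i,v)\in[N]\times V$. There are $K=N|V|$ sites, so $\nu=dK$. The bound on the colorings follows from $H(\kappa,\kappa')\le4K$.

Define
$$\Delta=BK-H(F)\ge0,\qquad J=H(Z|W_1).$$
Each word of $Z$ reaches receiver 1 with probability $t/(t+1)$. Shearer's inequality [22] therefore gives $H(Y_1|W_1,E)\ge\frac{t}{t+1}J$. Also $H(Y_1|E)\le H(F)+t\ell K$. By Fano's inequality,
$$(R_0-1/t)K\le (B+t\ell)K-\Delta-\tfrac{t}{t+1}J+o(K).$$
For large $N$ this implies
$$\Delta+J\le\big(m+O(1/t)\big)K. \tag{6}$$
At receiver 2, Fano's inequality gives
$$(R_0-1/t)K\le H(Y_2|W_1)+o(K)\le H(G)+J+o(K).$$
Hence $H(G)\ge3\nu-O(K)$, which is the first bound in (5).

It remains to bound the checks. Since $W_1$ is independent of $X_2$,
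$$I(U,A;X_2)\le I(U,A;X_2|W_1)\le J. \tag{7}$$
This holds however the cognitive encoder uses its knowledge of $W_2$. Put
$$S_c=(U_{c'},A_{c'})_{c'<c},\qquad J_c=I(U_c,A_c;X_2|S_c).$$
The chain rule and (7) give $\sum_cJ_c\le J$ and $I(S_c;X_2)\le J$.

By (6) and (7), $H(F|X_2)\ge BK-O(K)$, and so $H(F_c|X_2)\ge B_cK-O(K)$. Given $X_2$, the variable $S_c$ is determined by $3(B_1+\dots+B_{c-1})K$ bits. Therefore
$$H(F_c|X_2,S_c)\ge\big(1-O(1/t)\big)B_cK. \tag{8}$$

Let $T_c$ consist of $d$ copies of $(U_c,A_c)$ that are conditionally independent given $(X_2,S_c)$. Conditional independence gives $I(T_c;X_2|S_c)\le dJ_c$. We show that $T_c$ nearly determines $\Phi_c$.

Fix a value of $(X_2,S_c)$ and a site, and write the conditional entropy of $F_c$ at this site as $(1-\eta)B_c$. Let $q$ be the conditional probability that $g_c(U_c^-,F_c)$ lies in a given subspace of codimension at least $4B_c$. By (G), this event confines $F_c$ to $2d$ values. Hence
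$$(1-\eta)B_c\le1+\log(2d)+(1-q)B_c,$$
and so $q\le\eta+O(\log t/t)$.

The $d$ copies supply $d$ independent vectors with this law. The codimension of their span equals the number of draws that lie in the span of the earlier draws. While the codimension is at least $4B_c$, each draw does so with probability at most $\eta+O(\log t/t)$. The expected final codimension is thus at most
$$4B_c+d\big(\eta+O(\log t/t)\big).$$

By (3), the copies reveal the inner product of each of these vectors with the $d$ entries of $\varphi_c$ at the site. The same argument applies to $\varphi'_c$. By (8), the average of $\eta$ over sites and over values of $(X_2,S_c)$ is $O(1/t)$. Since $B_c/d=O(1/t)$, summing over sites gives
$$H(\Phi_c|T_c)=O(\log t/t)\,\nu .$$
As $\Phi_c$ is a function of $X_2$,
$$H(\Phi_c)\le I(S_c,T_c;X_2)+H(\Phi_c|T_c)\le J+dJ_c+O(\log t/t)\,\nu .$$
Summing over $c$ and using (6) proves the last bound in (5). ∎

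**Remark.** The seed lengths $B_c$ grow geometrically so that each seed stays random given all earlier ones. This is why the entropies of the checks are charged as a sum. It is affordable because $m$ is an absolute constant.

The next lemma converts (5) into a statement about permutations. Its constant depends neither on $n$ nor on the wiring.

**Lemma 3 (Rigidity of the Checks).** *Suppose that a random configuration on $[n]\times V$ satisfies (5) with $\nu=n|V|$ and some $\varepsilon>0$. Then, for some $n'$, there is a permutation of $[n']\times V$ with defect $O(\varepsilon)$.*

The proof is given in Appendix B.

**Corollary 4 (Outer Bound for Unsatisfiable Wirings).** *There is an absolute choice of $t$ such that the channel of every $\beta_0$-unsatisfiable wiring has*
$$C^+\le R-|V|/t .$$

*Proof.* Otherwise Th. 2 and Lemma 3 give a permutation of defect $O(\log t/t)$. This is less than $\beta_0$ when $t$ is large enough. ∎

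We fix this $t$, large enough also for (4).

## 4. Inner Bounds

For a perfect wiring, the two transmitters can align the bits (3) in equal pairs. This halves the interference at the cognitive receiver.

**Theorem 5 (Inner Bound for Perfect Wirings).** *The channel of a perfect wiring has $C^-\ge R$.*

*Proof.* Let $\pi$ be a permutation of $[n]\times V$ that has defect zero and preserves the second coordinate. We define independent inputs on a block of $n$ channel uses, with $K=n|V|$ sites. Permutations of the sites act on each of the $d$ rows of a configuration in the same way.

The primary transmitter draws $x,y,z$ uniformly and sets
$$x'=x\circ\pi,\quad y'=y\circ\pi,\quad z'=z\circ\pi,\quad x_{-1}=x\circ\pi^{-1},\quad x_j=x\circ(\tau\pi)^j\ \ (j\ge1).$$
It uses a fixed proper 3-coloring $\kappa$ of the nontrivial cycles of $\pi$, extended arbitrarily to the fixed points, and puts $\kappa'=\kappa\circ\pi$. Conditions (T3) and (T4) give (1).

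Every check now satisfies $\varphi'_c=\varphi_c\circ\pi_c$ for some permutation $\pi_c$ of the sites. For $(x,x_{-1})$ this permutation is $\pi^{-1}$. For $(x\circ\tau^j,x_j)$ it is $\tau^{-j}(\tau\pi)^j$. For all other checks it is $\pi$, by (T1) and (T2).

The cognitive transmitter draws independent uniform $f_{c,p}\in\mathbb F_2^{B_c}$ for all $c$ and all sites $p$. It sends
$$U_{c,p}=\big(f_{c,\pi_c^{-1}p},\ f_{c,p},\ f_{c,\pi_cp}\big),$$
together with independent uniform words $Z_{p,1},\dots,Z_{p,t}$. By (3), the second bit of $A_{c,p}$ equals the first bit of $A_{c,\pi_cp}$. Hence
$$H(Y_1^n|X_1^n,E)\le H(A|X_1^n)\le mK .$$

Given $(U,A)$, any $t$ of the $t+1$ words at a site are independent and uniform. Thus $H(Y_1^n|E)=(B+t\ell)K$, and
$$I(X_1^n;Y_1^n)\ge R_0K=nR,\qquad I(X_2^n;Y_2^n)\ge H(G)=3dK\ge nR .$$

Use independent random codebooks over many such blocks, with each receiver treating the other signal as noise. All rates below $R$ are then achievable for both users. Receiver 2 also decodes $W_1$, by simulating the erasures. ∎

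## 5. Inapproximability Results

**Theorem 6 (Undecidability with a Constant Relative Gap).** *There is an absolute constant $\delta>0$ for which no algorithm solves the following promise problem. The input is an erasure-degraded channel and a positive integer $R\ge\frac17\log|\mathcal X_1||\mathcal X_2|$. The task is to distinguish between*
$$C^-\ge R\qquad\text{and}\qquad C^+\le(1-\delta)R .$$

*Proof.* Take $\delta=1/(tR_0)$, which does not depend on the wiring. Given a wiring, construct its channel. By (4), Th. 5 and Cor. 4, an algorithm for the stated problem would distinguish perfect wirings from $\beta_0$-unsatisfiable ones. This contradicts Lemma 1. ∎

Call a real function of the channel *computable* if an algorithm can evaluate it to any prescribed precision.

**Corollary 7 (Limits on Approximating Capacity).** *On the class of erasure-degraded channels, the symmetric capacity $C$ of the CIFC-CCM has the following properties.*

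1. *No computable inner bound $C_{\rm in}\le C$ satisfies $C\le(1+\delta)C_{\rm in}$ on all channels.*
2. *No computable outer bound $C_{\rm out}\ge C$ satisfies $C_{\rm out}\le(1+\delta)C$ on all channels.*
3. *No algorithm estimates $C$ on all channels with error at most $\frac{\delta}{15}\log|\mathcal X_1||\mathcal X_2|$.*

*The same statements hold for the classical CIFC and for the interference channel.*

*Proof.* Each of these symmetric capacities lies in $[C^-,C^+]$. In the two cases of Th. 6, an inner bound as in item 1 would be at least $R/(1+\delta)$ or at most $(1-\delta)R$, respectively. An outer bound as in item 2 would be at least $R$ or at most $(1-\delta^2)R$. The error in item 3 is less than $\delta R/2$. Each of the three would therefore solve the promise problem. ∎

**Remark.** Items 1 and 2 apply to any bound defined by finitely many mutual information inequalities, once the sizes of its auxiliary alphabets are computable from the channel. They also apply to its $n$-letter extension, whenever $n$ is computable from the channel. In particular, the inner bound of [6] cannot be made tight in this way, even up to a factor $1+\delta$.

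**Remark.** For an erasure-degraded CIFC-CCM, put
$$C_1=\max_{x_2}\max_{P_{X_1}}I(X_1;Y_1|X_2=x_2),\qquad C_2=\max_{P_{X_1,X_2}}I(X_1,X_2;Y_2).$$
The capacity region contains $(C_1,0)$ and $(0,C_2)$, and is contained in $[0,C_1]\times[0,C_2]$. Time division is thus a computable inner bound within a factor of two. The best computable factor lies between $1+\delta$ and $2$, and we do not determine it.

## 6. Conclusion

The capacity of the discrete memoryless CIFC-CCM has no computable characterization, and it cannot be computed to arbitrarily good relative accuracy. A fixed multiplicative gap remains for every computable inner or outer bound. This is so even for physically degraded channels with a deterministic primary output, which lie in the strong interference regime of the classical CIFC.

Two questions remain open here. The first is whether any algorithm improves on the factor two of time division. The second is the capacity of the scalar Gaussian channel. Our reduction uses alphabets that grow with the instance and says nothing about that model.

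## Appendix A. Proof of Lemma 1

We use the following result, in which $\|\cdot\|_2$ is the normalized Hilbert–Schmidt norm.

**Theorem A** ([12, Cor. 21])**.** *There is a rational $\alpha>0$ for which the following promise problem is RE-complete, and hence undecidable. The input is a finite group presentation with relators of length at most five and a distinguished generator $w$. The two cases are:*

- *(Y) $w$ is nontrivial in some finite quotient;*
- *(N) every tuple $U$ of finite-dimensional unitary matrices with $\|r(U)-I\|_2\le\alpha$ for all relators $r$ satisfies $\|U_w-I\|_2<1/2$.*

We may assume that the relators are nonempty words without inverses. To arrange this, add for each generator $s$ a generator $\bar s$ and the relator $s\bar s$, and write $\bar s$ for $s^{-1}$. By the triangle inequality, it is enough to replace $\alpha$ by $\alpha/6$.

For two permutations of a finite set, let $\operatorname{dist}$ be the fraction of points where they differ. It equals half the squared $\|\cdot\|_2$-distance between their matrices.

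**Step 1: averaging the relators.** An *item* is a relator or the special symbol $*$. Let $\sigma=(\sigma_s)$ assign a permutation of $[n]$ to each generator. The *loss* of a relator $r$ is $\operatorname{dist}(\sigma(r),\mathrm{id})$. The loss of $*$ is the fraction of fixed points of $\sigma_w$.

In case (Y), the regular action of the finite quotient has zero loss on every item. In case (N), every $\sigma$ has loss at least $\beta=\min\{\alpha^2/72,\,7/8\}$ on some item.

Taking disjoint unions of actions shows that the closure of the set of loss vectors is convex. In case (N), the minimax theorem therefore gives a distribution on items under which every $\sigma$ has average loss at least $\beta$. Let $k$ be the number of items and $Q=\lceil2k/\beta\rceil$. Rounding the distribution gives a list of $Q$ items, with repetitions, on which every $\sigma$ has average loss at least $\beta/2$. We call such a list *good*.

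We build a wiring from each list of $Q$ items. All these wirings will be perfect in case (Y), and the wiring of a good list will be $\beta_0$-unsatisfiable. This proves the lemma. Indeed, a distinguishing algorithm could be run in parallel on the finitely many wirings, until it either declares one unsatisfiable or declares all perfect.

**Step 2: the wiring.** We use two standard facts about expanders [21]. There is an absolute $h_0$ such that every finite set carries permutations $\rho_1,\dots,\rho_{h_0}$ satisfying
$$\mathbb E_{a,a'}\|f(a)-f(a')\|^2\le O(1)\sum_j\mathbb E_a\|f(a)-f(\rho_ja)\|^2 \tag{9}$$
for all functions $f$ into a Euclidean space, where $a,a'$ are independent and uniform. There are also arbitrarily large finite groups $\Gamma$ on which the $\rho_j$ can be taken to be left multiplications. Both can be found by exhaustive search.

Let $V_0$ be the set of occurrences of letters in the list, where $*$ counts as one occurrence of $w$. Put $V=V_0\times\Gamma$ for a large such group $\Gamma$. Write $s(v)$ for the letter at $v\in V$.

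The permutation $\tau$ moves each occurrence to the cyclically preceding one in its item, and fixes the $\Gamma$-coordinate. The value $\lambda(v)$ is the length of the relator containing $v$, or $0$ for $*$.

We take $h=2h_0$. The first $h_0$ permutations act on $V_0$, and satisfy (9) on the occurrences of each generator. The other $h_0$ act on $\Gamma$ by left multiplication and satisfy (9) there.

Finally, choose $\chi$ so that, for all distinct $v,v'\in V$,
$$\Pr_{g\in\Gamma}[\chi(gv)\ne\chi(gv')]\ge1/12. \tag{10}$$
A random $\chi$ works when $\Gamma$ is large. Each point lies in at most two of the pairs $\{gv,gv'\}$, so at least $|\Gamma|/3$ of them are disjoint. By Hoeffding's inequality, (10) then fails for a given $v,v'$ with probability at most $e^{-|\Gamma|/24}$.

For an assignment $\sigma$, define $\pi^\sigma(i,v)=(\sigma_{s(v)}i,v)$. It satisfies (T1) and (T2) everywhere. At an occurrence in a relator of length $j$, the map $(\tau\pi^\sigma)^j$ acts on $[n]$ as a cyclic rotation of that relator, which is conjugate to it.

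The defect of $\pi^\sigma$ is therefore the average loss, with each item weighted by its number of letters. In case (Y) the wiring is perfect. For a good list, every $\pi^\sigma$ has defect at least $\beta/10$.

**Step 3: arbitrary permutations.** Let $\pi$ have defect $\eta$. Apply (9) on $\Gamma$ to the matrix of $g^{-1}\pi g$. By (T1) and the invariance of $\operatorname{dist}$ under conjugation,
$$\mathbb E_g\operatorname{dist}(\pi g,g\pi)=O(\eta).$$
Together with (T2), this shows that
$$\chi(g\pi p)=\chi(\pi gp)=\chi(gp)$$
for all but an $O(\eta)$ fraction of the pairs $(p,g)$. By (10), $\pi$ changes the second coordinate of only an $O(\eta)$ fraction of the points.

Modify $\pi$ on these points so that it has the form $(i,v)\mapsto(\sigma_vi,v)$, with each $\sigma_v$ a permutation. The defect remains $O(\eta)$. Condition (T1) now gives $\mathbb E_v\operatorname{dist}(\sigma_v,\sigma_{\rho_jv})=O(\eta)$ for every $j$.

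Apply (9) in each of the two factors of $V$ and use the triangle inequality. This gives $\mathbb E\operatorname{dist}(\sigma_v,\sigma_{v'})=O(\eta)$, where $v$ is uniform and $v'$ is uniform subject to $s(v')=s(v)$. Choosing the best $v'$ for each generator yields an assignment $\sigma$ with $\operatorname{dist}(\pi,\pi^\sigma)=O(\eta)$.

Thus $\pi^\sigma$ has defect $O(\eta)$. For a good list this forces $\eta\ge\beta_0$, for an absolute $\beta_0>0$. ∎

## Appendix B. Proof of Lemma 3

We use two known results.

**Theorem B** (Balog–Szemerédi–Gowers [16] combined with polynomial Freiman–Ruzsa [15])**.** *Let $L\ge2$. Suppose that a nonempty set $\mathcal A\subseteq\mathbb F_2^k$ has at least $|\mathcal A|^3/L$ quadruples with $a_1+a_2=a_3+a_4$. Then some coset of a subspace of size at most $|\mathcal A|$ contains at least $L^{-O(1)}|\mathcal A|$ elements of $\mathcal A$.*

**Theorem C** ([19, Th. 1.2]; see also [17], [18])**.** *Suppose that a bilinear map $\psi:\mathbb F_2^\nu\times\mathbb F_2^\nu\to\mathbb F_2^\nu$ vanishes on at least a $2^{-a}$ fraction of its arguments. Then the trilinear form $\langle u,\psi(x,y)\rangle$ is a sum of $O(a+1)$ terms, each of which is the product of a linear form in one of $u,x,y$ and a bilinear form in the other two.*

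**Step 1: each check has small entropy.** Write $H(\Phi_c)=(1+e_c)\nu$. The first entry of a type A check is a permuted source, so $e_c\ge-\varepsilon$.

For a type B check in which $b$ is a function of $(x,y,\kappa)$,
$$H(b+z)\ge H(z|x,y,\kappa)\ge(1-2\varepsilon)\nu,$$
so $e_c\ge-2\varepsilon$.

In the five remaining checks, $b$ is a permuted copy of $x_j$ for some $j\in\{-1,1,2,3,4\}$. Let $c'$ be the extra copy of the type A check containing $x_j$. Then
$$H(b+z)\ge H(x,z)-H(x,x_j)\ge(1-\varepsilon-e_{c'})\nu,$$
so $e_c+e_{c'}\ge-\varepsilon$.

The sum $\sum_ce_c$, which is at most $\varepsilon$, thus splits into groups that are each at least $-2\varepsilon$. It follows that $e_c\le O(\varepsilon)$ for every $c$.

**Step 2: passing to sets.** Replace the configuration by many independent copies of itself. This multiplies $n$ and $\nu$ by the number of copies, and we may assume $\varepsilon\nu\ge1$. By typicality, the following hold together with probability at least $1/2$:

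- each $\Phi_c$ lies in a fixed set of size $2^{\nu+O(\varepsilon\nu)}$;
- the colorings lie in a fixed set of size $2^{2\varepsilon\nu}$;
- the value of the sources has probability at most $2^{-(3-2\varepsilon)\nu}$.

Fix the most likely colorings within this event. Call a subset of a finite set *large* if its density is at least $2^{-O(\varepsilon\nu)}$. We obtain a large set $\Omega$ of source triples. For each triple in $\Omega$ we choose one configuration with these colorings and with all checks in their fixed sets.

We will pass to a large subset of $\Omega$ a bounded number of times.

**Step 3: the second entry of a check is a function of the first.** Suppose that the first entry of a check is a function of $(x,y,z)$ that is uniform when the triple is uniform on the whole space. At most $2^{\nu+O(\varepsilon\nu)}/D$ of its values occur with more than $D$ different second entries. For a suitable $D=2^{O(\varepsilon\nu)}$, discarding these values removes at most half of $\Omega$.

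Number the possible second entries for each remaining value, and keep the triples that use the most common number. On this large subset, the second entry is a function of the first.

Apply this first to the type A checks. Then $x'$ and all the $x_j$ are functions of $x$, while $y'$ is a function of $y$ and $z'$ is a function of $z$. Extend these functions arbitrarily to $\mathbb F_2^\nu$. Every pair $(b,b')$ in (2) is now a function of $(x,y)$. Hence $b+z$ is uniform, and the argument applies to the type B checks as well.

**Step 4: one matrix governs all checks.** Let $2\gamma$ be the density of $\Omega$. Call $z$ *popular* if its fiber in $\Omega$ has density at least $\gamma$. Define
$$\mathcal A=\{(z,z'):z\text{ is popular}\},\qquad \mathcal B=\{(x,x'):x\in\mathbb F_2^\nu\}.$$
Then $\gamma2^\nu\le|\mathcal A|\le2^\nu$. The check $(x+z,x'+z')$ shows that at least $\gamma4^\nu$ pairs in $\mathcal A\times\mathcal B$ have their sum in a set of size $2^\nu$.

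By Cauchy–Schwarz, there are at least $\gamma^28^\nu$ solutions of $a_1+b_1=a_2+b_2$ with $a_i\in\mathcal A$ and $b_i\in\mathcal B$. The set $\mathcal B$ has at most $8^\nu$ additive quadruples. A second application of Cauchy–Schwarz shows that $\mathcal A$ has at least $\gamma^48^\nu$ of them.

By Th. B, some coset of a subspace $\mathcal H$ with $|\mathcal H|\le2^\nu$ contains $2^{\nu-O(\varepsilon\nu)}$ points of $\mathcal A$. These points have distinct first halves. Hence the subspace $\mathcal H_0\subseteq\mathcal H$ of vectors with zero first half has size $2^{O(\varepsilon\nu)}$.

Choose a matrix $M$ whose graph contains a complement of $\mathcal H_0$ in $\mathcal H$. On the coset, $z'+Mz$ takes only $|\mathcal H_0|$ values. It is therefore constant on a large set of popular $z$, and so on a large subset of $\Omega$. We pass to this subset.

For each pair in (2) we now have
$$b'+Mb=(b'+z')+M(b+z)+\text{const}.$$
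The left side is a function of $(x,y)$ and the right side is a function of $b+z$. The map $(x,y,z)\mapsto(x,y,b+z)$ is a bijection, so these two functions are independent under the uniform law.

Let $\omega_u$ be the density of the part of $\Omega$ on which both functions equal $u$. Then $\omega_u\le p_uq_u$, where $p$ and $q$ are their distributions. Consequently
$$\sum_u\omega_u\le\max_u\sqrt{\omega_u}\ \sum_u\sqrt{p_uq_u}\le\max_u\sqrt{\omega_u},$$
and one of these parts is large. We may thus assume that on $\Omega$
$$b'=Mb+\text{const}\qquad\text{for every pair in (2)}, \tag{11}$$
where the constant vector depends on the pair.

Write $P\approx P'$ if $\operatorname{rank}(P-P')=O(\varepsilon\nu)$. The projection of $\Omega$ on $x$ is large, so every linear map that is constant on it has rank $O(\varepsilon\nu)$. Let $[\rho]$ be the matrix of $x\mapsto x\circ\rho$, and let $D_f$ be the diagonal matrix with diagonal $f$. Substituting $x'=Mx+\text{const}$ in (11) gives
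$$[\rho_j]M\approx M[\rho_j],\qquad D_\chi M\approx MD_\chi,\qquad D_{1_{\kappa'=a}}M\approx MD_{1_{\kappa=a}}. \tag{12}$$
Equation (11) also gives $x_j=(M[\tau])^jx+\text{const}$. By (1),
$$D_{1_{\lambda=j}}\big((M[\tau])^j-I\big)\approx0,\qquad 1\le j\le5. \tag{13}$$
Finally, $x=Mx_{-1}+\text{const}$ shows that $\operatorname{rank}M\ge\nu-O(\varepsilon\nu)$.

**Step 5: the matrix is close to a permutation matrix.** Consider the bilinear map
$$\psi(x,y)=(Mx)(My)+M(xy).$$
By (11), it agrees with an affine function of $(x,y)$ on a large set. The probability of such an agreement is at most $\Pr[\psi=0]$. To see this, expand both probabilities in characters. A bilinear form of rank $j$ has bias $2^{-j}$, and adding affine terms cannot increase the absolute value of its bias.

Th. C therefore gives a decomposition with $r=O(\varepsilon\nu)$ terms. Let $\mathcal K\subseteq\mathbb F_2^\nu$ be the common kernel of its linear factors in $x$ and in $y$. Then $k=\dim\mathcal K\ge\nu-r$, and $\psi(\mathcal K,\mathcal K)$ spans a space of dimension at most $r$.

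Choose a set $\mathcal I$ of $k$ coordinates that determine the vectors of $\mathcal K$. For $x\in\mathcal K$, write $(Mx)_p=\langle\mu_p,x_{\mathcal I}\rangle$ with $\mu_p\in\mathbb F_2^{\mathcal I}$. The vectors
$$\big(xy,\ (Mx)(My)\big)=\big(xy,\ M(xy)\big)+\big(0,\ \psi(x,y)\big),\qquad x,y\in\mathcal K,$$
span a space of dimension at most $\nu+r\le k+2r$. The same bound holds for the span of their coordinates, viewed as bilinear forms on $\mathcal K$.

These forms include the $k$ diagonal matrix units and all the matrices $\mu_p\mu_p^{\mathsf T}$. So the latter span at most $2r$ dimensions modulo diagonal matrices.

Let $\mu^1,\dots,\mu^s$ be a maximal linearly independent family among the $\mu_p$ of Hamming weight at least two. Consider the sets $S\subseteq[s]$ for which $\sum_{i\in S}\mu^i(\mu^i)^{\mathsf T}$ is diagonal. They form a binary linear code $\mathcal C$ of dimension at least $s-2r$.

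By independence, the column space of this sum is $\operatorname{span}\{\mu^i:i\in S\}$. For $S\in\mathcal C$, this span is therefore a coordinate subspace. By independence again, the same is true when $S$ is an intersection of members of $\mathcal C$.

Let $i$ belong to some member of $\mathcal C$, and intersect all the members that contain $i$. The intersection is not $\{i\}$, because $\mu^i$ has weight at least two. So it contains some $i'\ne i$. Since $\mathcal C$ is closed under symmetric differences, $i$ and $i'$ belong to exactly the same members.

Every nonzero coordinate of $\mathcal C$ is thus repeated, and $\dim\mathcal C\le s/2$. It follows that $s\le4r$.

Let $\Pi$ be the matrix whose row $p$ is $\mu_p$, padded with zeros, if $\mu_p$ has weight one, and is zero otherwise. The restriction of $M-\Pi$ to $\mathcal K$ has rank $s$, so $\operatorname{rank}(M-\Pi)\le5r$. In particular $\operatorname{rank}\Pi\ge\nu-O(\varepsilon\nu)$, and $\Pi$ has that many distinct nonzero rows. Changing its other rows gives a permutation matrix $[\pi]\approx M$.

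**Step 6: the defect of $\pi$.** Relations (12) and (13) remain true with $[\pi]$ in place of $M$. Note that $[\pi][\tau]=[\tau\pi]$.

A permutation matrix $P$ and a matrix $P'$ with exactly one 1 in each row differ in at most $2\operatorname{rank}(P-P')$ rows. It is enough to check this for $P=I$. Then $P'$ represents a map of the index set, and $\dim\ker(I-P')$ is the number of components of its graph. Every component without a fixed point has at least two points, which gives the claim.

Applied to the first relation in (12), this shows that (T1) fails at $O(\varepsilon\nu)$ points. Applied to $I$ and $I+D_{1_{\lambda=j}}([\tau\pi]^j-I)$, it shows by (13) that (T3) fails at $O(\varepsilon\nu)$ points.

The rank of $D_{f'}[\pi]-[\pi]D_f$ is the number of points with $f'(p)\ne f(\pi p)$. The other two relations in (12) therefore give $\chi(\pi p)=\chi(p)$ and $\kappa(\pi p)=\kappa'(p)$ at all but $O(\varepsilon\nu)$ points. The first equality is (T2). The second implies (T4), because $\kappa'(p)\ne\kappa(p)$ whenever $\lambda(p)=0$.

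Hence $\pi$ has defect $O(\varepsilon)$. ∎
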